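\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\MX}{\mathcal{X}}
\newcommand{\MY}{\mathcal{Y}}
\newcommand{\MZ}{\mathcal{Z}}
\newcommand{\MB}{\mathcal{B}}
\newcommand{\ME}{\mathcal{E}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bl}{\boldsymbol{\lambda}}
\newcommand{\zz}[1]{\mathbf{z}^{(#1)}}
\newcommand{\uu}[1]{\mathbf{u}^{(#1)}}
\newcommand{\ub}[1]{\bar{\mathbf{u}}^{(#1)}}
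\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Res}{Res}
\DeclareMathOperator*{\argmin}{argmin}

\title{Last Iterate is as Fast as Averaged Iterate in Every Norm,\\ but Not Without Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study when the points played by a first-order algorithm for a convex-concave problem can converge as fast as an average of iterates. For a problem that is $L$-smooth in an arbitrary norm, the averaged iterate of mirror-prox has error $O(L\Theta/T)$, where $\Theta$ is the range of a strongly convex regularizer. We show that an optimistic form of smoothed fictitious play attains this rate with its last iterate, for every norm and every monotone operator. It uses one gradient per round and does not know $T$. In particular, smooth monotone games with $d$ actions per player admit uncoupled dynamics with last-iterate rate $O(\log d/T)$. To our knowledge, such guarantees were previously available only in the Euclidean norm or for linear payoffs. We also show that smoothness cannot be dropped. On Lipschitz convex-concave problems, where averaging gives $O(T^{-1/2})$, no algorithm can keep all of its iterates within a rate polynomially faster than $T^{-2/5}$. This holds for randomized algorithms with exact feedback and unlimited memory.
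\end{abstract}

\section{Introduction}
We consider the saddle point problem
\begin{equation}\label{eq:main}
\min_{\bx\in\MX}\max_{\by\in\MY} f(\bx,\by),
\end{equation}
where $\MX,\MY$ are closed convex sets and $f$ is convex-concave. We also consider its generalization to monotone variational inequalities, which covers monotone games with any number of players.

The classical guarantees for \eqref{eq:main} concern an average of the iterates. If $f$ is Lipschitz, the averaged subgradient method has error $O(1/\sqrt T)$ \citep{NY83,NO09}. If $f$ is $L$-smooth with respect to some norm, the averaged mirror-prox method has error $O(L\Theta/T)$ \citep{Nem04}. Here $\Theta$ is the range of a function that is $1$-strongly convex in that norm. The freedom to choose the norm is important. On the $d$-dimensional simplex with the $\ell_1$ norm one has $\Theta=\log d$, while passing to the Euclidean norm can multiply $L$ by $d$.

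When the iterates are strategies that players actually use, a good average is not enough. \citet{GPDO20} showed that the last iterate of the extragradient method converges at the rate $1/\sqrt T$ on smooth problems, and that a class of stationary methods containing it can do no better. This raises the question of whether the last iterate is \emph{inherently} slower, or whether only particular algorithms are.

The question needs a convention, since an algorithm that knows $T$ can move to its average in round $T$. We use the convention of learning in games: the iterates are the points at which feedback is received, and a guarantee must hold in all rounds. In this sense the rate $O(1/T)$ has been recovered for smooth problems in two cases. Anchoring recovers it in the Euclidean norm \citep{YR21,CZ23}, and a reduction of \citet{CLWZ25} recovers it for linear payoffs. The first argument uses the inner product and the second uses linearity. We show that neither is needed.

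\begin{theorem}[Smooth problems; informal version of Theorem \ref{thm:ub}]\label{thm:ub-informal}
In any norm, and for any $L$-Lipschitz monotone operator, optimistic fictitious play has last-iterate error at most $16L\Theta/T$ for every $T\ge2$.
\end{theorem}

The algorithm is short to describe. Each player computes a regularized best response to the gradient it has just observed. It then plays the average of its responses so far, with the latest one counted twice. The error in Theorem \ref{thm:ub-informal} is the residual (Definition \ref{def:res}), which bounds the primal-dual gap and, in a game, the total gain from unilateral deviations. The proof also covers uniformly convex regularizers, and gives an $O(1/T)$ bound on the dual norm of the gradient in unconstrained $\ell_p$ problems with $1<p\le2$.

One might now expect that averaging can always be dispensed with. This is true in nonsmooth convex \emph{minimization} \citep{NS15,Cut19}. Our second result shows that it is false for saddle point problems.

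\begin{theorem}[Lipschitz problems; informal version of Theorem \ref{thm:lb}]\label{thm:lb-informal}
Let $a>2/5$. No algorithm, deterministic or randomized, guarantees with constant probability that its iterates have primal-dual gap $O(t^{-a})$ in all rounds $t$, on Lipschitz convex-concave problems over Euclidean balls of arbitrary dimension.
\end{theorem}

Thus the last iterate is polynomially slower than the averaged iterate on Lipschitz problems, with no noise in the feedback and no restriction on the algorithm.

\subsection{Related work}
\paragraph{Upper bounds on last-iterate convergence rates.}
\citet{GLG22} removed the second-order smoothness assumption of \citet{GPDO20}, and \citet{COZ22} treated constraints. Anchoring gives $O(1/T)$ rates in the Euclidean norm \citep{YR21,LK21,TL21,CZ23}; see \citet{Dia20} for an earlier bound with a logarithmic factor.

Less is known in other norms. Optimistic multiplicative weights converges asymptotically \citep{Ora26}, but its last iterate has no uniform rate even in $2\times2$ games \citep{Cai24}. Adding a regularizer tuned to a target accuracy produces a good final point \citep{CWC21}, but does not give an $O(1/t)$ bound along the way. \citet{CLWZ25} obtain $O(\log d/T)$ for zero-sum matrix and polymatrix games. They play the running average of a no-regret algorithm and reconstruct that algorithm's feedback by linearity. For nonlinear monotone operators the closest result is due to \citet{CM24}, who prove an $\widetilde O(1/\sqrt T)$ last-iterate rate for a generalized Frank--Wolfe method that includes smoothed fictitious play.

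Our algorithm interpolates between two known ones. In unconstrained Euclidean space it is a single-call variant of the anchored method of \citet{LK21}. For affine operators it plays averages of the iterates of optimistic follow-the-regularized-leader \citep{RS13,SALS15}. Querying at an average comes from \citet{NS15} and \citet{Cut19}. Our potential is a regularized gap function, as in the continuous-time analysis of perturbed best response dynamics \citep{HS09} and the excessive gap technique \citep{Nes05}. The new point is that monotonicity can replace linearity in the discrete-time analysis without any loss in the rate.

\paragraph{Lower bounds.}
Oracle lower bounds \citep{NY83,Nem04,OX21} apply to arbitrary outputs, so they cannot separate last and averaged iterates. The separations of \citet{GPDO20} and \citet{Cai24} concern restricted families of algorithms, as does the polylogarithmic one of \citet{KS26} for gradient descent. \citet{Fie25} prove a polynomial separation for uncoupled learning with bandit feedback; the gap disappears if players see each other's actions \citep{HLLZ26}. Theorem \ref{thm:lb-informal} assumes neither noisy feedback nor uncoupledness. Its proof uses the chain function of \citet{NY83}, randomly hidden directions as in \citet{WS16}, and local oracles as in \citet{GN15}.

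\paragraph{Outline.}
Section \ref{sec:prelim} sets up the model. Section \ref{sec:lb} proves Theorem \ref{thm:lb-informal}, with one lemma deferred to Appendix \ref{app:agree}. Section \ref{sec:ub}, which can be read independently, proves Theorem \ref{thm:ub-informal}.

\section{Preliminaries}\label{sec:prelim}
\noindent\textbf{Notation.}
Vectors are written in boldface. We write $\|\cdot\|$ for a norm on a finite-dimensional real space and $\|\cdot\|_*$ for its dual. In Section \ref{sec:lb} the norm is Euclidean, and $\MB(\bz,r)$ is the closed ball of radius $r$ around $\bz$. We write $s_+=\max\{s,0\}$.

An operator $F$ on a closed convex set $\MZ$ is \emph{monotone} if $\ip{F(\bz)-F(\bz')}{\bz-\bz'}\ge0$ for all $\bz,\bz'\in\MZ$. For differentiable $f$ in \eqref{eq:main}, the operator $F_f=(\nabla_\bx f,-\nabla_\by f)$ is monotone on $\MZ=\MX\times\MY$. On compact domains we use two measures of error.

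\begin{definition}[Primal-dual gap]
For $\bz=(\bx,\by)$, let $\Gap_f(\bz)=\max_{\by'\in\MY}f(\bx,\by')-\min_{\bx'\in\MX}f(\bx',\by)$.
\end{definition}

\begin{definition}[Residual]\label{def:res}
For $\bz\in\MZ$, let $\Res_F(\bz)=\max_{\bu\in\MZ}\ip{F(\bz)}{\bz-\bu}$.
\end{definition}

The residual is also called the strong gap. Convexity and concavity give $\Gap_f\le\Res_{F_f}$. We prove the lower bound for the smaller measure and the upper bound for the larger one.

An \emph{algorithm} plays a point $\zz t\in\MZ$ in each round $t=1,2,\ldots$, and then receives an oracle's answer at $\zz t$. The point $\zz t$ may be any function of a random seed and the earlier answers. The algorithm makes no other oracle calls.

\section{Lower bound for all algorithms}\label{sec:lb}
In this section $\MX$ and $\MY$ are the unit ball of $\R^n$, and $f$ is defined on $\R^n\times\R^n$. To make the result independent of how subgradients are selected, we allow a stronger oracle.

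\begin{definition}[Local oracle]
The $r$-local oracle answers a query $\bz$ with the restriction of $f$ to $\MB(\bz,r)$.
\end{definition}

The answer determines the value of $f$ and all of its subgradients at $\bz$.

\begin{theorem}\label{thm:lb}
Let $T$ be sufficiently large, and let $J=\lceil\log_2T\rceil$, $r=T^{-8}$ and $n\ge T^{22}$. There is a distribution over $3$-Lipschitz convex-concave functions $f$ such that the following holds for every randomized algorithm using the $r$-local oracle. With probability $1-O(J^{-2})$, there is a round $t\in[T^{4/5},T]$ in which
\[
\Gap_f(\zz t)\ \ge\ \epsilon_t:=\frac{t^{-2/5}}{J^2}.
\]
\end{theorem}

Theorem \ref{thm:lb-informal} follows, since for fixed $C$ and $a>2/5$ we have $Ct^{-a}<\epsilon_t$ throughout $[T^{4/5},T]$ once $T$ is large. By a union bound, Theorem \ref{thm:lb} also excludes per-round bounds of order $t^{-a}$ that depend polylogarithmically on the inverse failure probability.\medskip\noindent\textbf{Remark.}
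Non-differentiability is not the source of the difficulty. Take $n=T^{22}$, and let $\tilde f(\bz)$ be the average of $f$ over $\MB(\bz,r)$. Then $\tilde f$ is convex-concave, $3$-Lipschitz and $O(n/r)$-smooth. The $r$-local oracle for $f$ determines its value and gradient, and $|\Gap_{\tilde f}-\Gap_f|\le6r$. So the theorem holds, with $\epsilon_t/2$ in place of $\epsilon_t$, for the ordinary first-order oracle on functions whose smoothness constant is polynomial in $T$.

\subsection{The hard functions}
We first describe the idea. The algorithm must move $\bx$ along a hidden direction $\ba$ until $\ip{\ba}{\bx}$ is close to a random threshold $\theta$. Overshooting by $w$ creates a gap of order $w$. The overshoot is nevertheless invisible as long as the $\by$-gradient has inner product at least $w$ with a certain hidden vector of norm at most one.

We cut the range of $\theta$ into windows of width $w$, and give each window a chain of $m$ hidden directions, which can only be discovered one at a time. The $\by$-gradient is a nonnegative combination of these directions. Its weight is capped at about $w^{1/4}$ on each chain and at about $w^{-1/4}$ in total, so its norm is $O(1)$.

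Until the chain of the current window is exhausted, either that chain's cap or the total cap is attained. In the first case the gradient has inner product about $w^{1/4}/\sqrt m$ with the normalized sum of that chain. In the second case it has the same inner product with the normalized sum of all $m/w$ directions. Neither sum depends on the algorithm's coins, which is why randomization does not help. With $m\approx w^{-3/2}$ the overshoot is hidden, and checking all windows takes about $w^{-5/2}$ rounds. Since the tolerance $\epsilon_t$ changes with $t$, we use one copy of this construction for each dyadic range of rounds.

All numerical inequalities below hold for sufficiently large $T$.

\paragraph{Windows and chains.}
For each \emph{scale} $j\in\{1,\ldots,J\}$, set
\[
w_j=\frac{6\cdot2^{-2j/5}}{J^2},\qquad
m_j=\Big\lfloor\frac{w_j^{-3/2}}{8J^2}\Big\rfloor,\qquad
C_j=\{\tfrac14+kw_j:k=0,1,\ldots\}\cap[\tfrac14,\tfrac12].
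\]
Let $N_j=|C_j|$ and $j(t)=\lceil\log_2t\rceil$. Then
\begin{equation}\label{eq:params}
N_j\le 1/w_j,\qquad w_j^{-2}\le T,\qquad 1\le m_j<T,\qquad w_{j(t)}\ge4\epsilon_t\quad(2\le t\le T).
\end{equation}
Let $\Omega$ be the set of triples $\omega=(j,c,i)$ with $c\in C_j$ and $1\le i\le m_j$. The triples with given $(j,c)$ form a \emph{chain}, ordered by $i$. With $\rho_j=N_j^{-1/4}J^{-1/2}$, define
\[
Q=\Big\{\bl\in\R_{\ge0}^\Omega:\ \sum_i\lambda_{j,c,i}\le\rho_j\ \text{ for all }j,c,\quad
\sum_{c,i}\lambda_{j,c,i}\le\sqrt{N_j}\,\rho_j\ \text{ for all }j\Big\}.
\]
Every $\bl\in Q$ satisfies $\|\bl\|^2\le\sum_j\sqrt{N_j}\rho_j^2=1$. A chain or scale is \emph{full} for $\bl$ if its constraint holds with equality.

Let $\theta$ be uniform in $[1/4,1/2]$, and let $c_j(\theta)$ be the largest element of $C_j$ not exceeding $\theta$. Define $\bb\in\R^\Omega_{\ge0}$ by
\[
b_{j,c,i}=\frac1{\sqrt{2Jm_j}}\cdot
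\begin{cases}1&\text{if }c=c_j(\theta),\\ N_j^{-1/2}&\text{otherwise.}\end{cases}
\]
Then $\|\bb\|\le1$. If either the chain $(j,c_j(\theta))$ or the scale $j$ is full for $\bl\in Q$, then
\begin{equation}\label{eq:full}
\ip{\bb}{\bl}\ \ge\ \frac{\rho_j}{\sqrt{2Jm_j}}\ \ge\ \frac{w_j^{1/4}}{J\sqrt{2m_j}}\ \ge\ 2w_j .
\end{equation}

\paragraph{Hidden vectors.}
Let $K=\lceil T^{4/5}\rceil$, $\gamma=1/(3\sqrt K)$ and $\delta=T^{-7}$. The hidden vectors are $\bv_1,\ldots,\bv_K,\ba$ in the $\bx$-space and $(\be_\omega)_{\omega\in\Omega}$ in the $\by$-space. There are at most $T^2$ of them, since $|\Omega|\le\sum_jw_j^{-5/2}\le4TJ^5$. Each is given its own block of $T^{20}$ coordinates and is a uniformly random coordinate vector of that block. These choices are independent of each other and of $\theta$. In particular, the hidden vectors are orthonormal.

\paragraph{The function.}
Write $\alpha=\ip{\ba}{\bx}$. For $\omega=(j,c,i)$, let
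\[
P_\omega(s)=i+T\Big(\frac{(s-c)^2}{w_j^2}-10\Big).
\]
For $\pi\in[0,1]$, $s\in[1/8,2]$ and $\bl\in Q$, define
\begin{align*}
\Phi_\bz(\pi,s,\bl)&=\pi\big(\alpha-\theta-\ip{\bb}{\bl}\big)
+\frac1T\Big(\big(s-\tfrac18\big)\alpha-\frac{s^2}2\Big)
+\sum_{\omega\in\Omega}\lambda_\omega\big(\ip{\be_\omega}{\by}+\delta P_\omega(s)\big),\\
h(\bx)&=\max\Big\{-\gamma(1+\alpha),\ \max_{1\le i\le K}\big(\ip{\bv_i}{\bx}-i\delta\big)\Big\}.
\end{align*}
The hard function is
\begin{equation}\label{eq:f}
f(\bx,\by)=h(\bx)+\max_{\pi,s}\min_{\bl}\Phi_\bz(\pi,s,\bl).
\end{equation}
The term $h$ hides $\ba$ for $K$ rounds. The variable $\pi$ penalizes overshooting, and $s$ tracks $\alpha$ in order to select the current window.

By \eqref{eq:params}, each $P_\omega$ and its first two derivatives are at most $5T^2$ in absolute value on $[1/8,2]$. Also $\sum_\omega\lambda_\omega\le T$ on $Q$. Therefore
\begin{equation}\label{eq:small}
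\Big|\frac{d^k}{ds^k}\sum_\omega\lambda_\omega\,\delta P_\omega(s)\Big|\le T^{-3},\qquad k=0,1,2.
\end{equation}

\begin{lemma}\label{lem:gap}
The function $f$ is convex-concave and $3$-Lipschitz. For all $\bz\in\MX\times\MY$,
\[
\Gap_f(\bz)\ \ge\ (\alpha-\theta)_+-\gamma(\alpha-\theta)-9/T .
\]
\end{lemma}
\begin{proof}
By \eqref{eq:small}, $\Phi_\bz$ is concave in $(\pi,s)$. It is affine in $\bl$, so it has a saddle point and the maximum and minimum in \eqref{eq:f} can be exchanged. The terms containing $\bx$ do not contain $\bl$, so $\max\min\Phi_\bz$ is a maximum of affine functions of $\bx$. The terms containing $\by$ do not contain $(\pi,s)$, so $\min\max\Phi_\bz$ is a minimum of affine functions of $\by$. Hence $f$ is convex-concave. It is $(2+2/T)$-Lipschitz in $\bx$ and $1$-Lipschitz in $\by$.

Let $\by^\circ=\sum_\omega b_\omega\be_\omega\in\MY$. At $(\bx,\by^\circ)$ we have
\[
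\Phi\ \ge\ \pi(\alpha-\theta)+(1-\pi)\ip{\bb}{\bl}-5/T\ \ge\ \pi(\alpha-\theta)-5/T .
\]
Thus $f(\bx,\by^\circ)\ge-\gamma(1+\alpha)+(\alpha-\theta)_+-5/T$.

Next let $\bx^\circ=\theta\ba-\frac1{2\sqrt K}\sum_i\bv_i\in\MX$. Then $h(\bx^\circ)=-\gamma(1+\theta)$. Taking $\bl=\mathbf 0$ gives $f(\bx^\circ,\by)\le-\gamma(1+\theta)+4/T$. Subtracting proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lb}}
We condition on the algorithm's seed. If the algorithm is undefined on some sequences of answers, we extend it arbitrarily. We compare its real run with an \emph{ideal run} that does not depend on $\theta$.

In round $t$ of the ideal run, the algorithm plays $\zz t=(\bx^{(t)},\by^{(t)})$; put $\alpha_t=\ip{\ba}{\bx^{(t)}}$. Some hidden vectors are then declared \emph{revealed}, and the algorithm receives the restriction to $\MB(\zz t,r)$ of a function $f_t$, as follows.
\begin{itemize}
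\item If $t\le K$, reveal $\bv_t$, and let $f_t(\bz)=\max_{i\le t}(\ip{\bv_i}{\bx}-i\delta)-\frac1{128T}$.
\item If $t>K$, reveal $\ba$ if it is still hidden. In every chain $(j,c)$ with $|\alpha_t-c|\le5w_j$, reveal the first vector $\be_{j,c,i}$ that is still hidden, if there is one. Define $f_t$ by \eqref{eq:f}, with $\pi$ fixed to $0$ and with $\lambda_\omega$ fixed to $0$ for every $\be_\omega$ that is still hidden.
\end{itemize}

Each $f_t$ depends only on revealed vectors. Given those revealed before round $t$, the point $\zz t$ is therefore determined, and the other hidden vectors remain independent and uniform. Let $\ME$ be the event that, for all $t\le T$, every vector not revealed before round $t$ has inner product at most $r$ in absolute value with $\zz t$. A vector in the unit ball has at most $r^{-2}$ coordinates exceeding $r$ in absolute value. Hence
\[
\Pr[\ME]\ \ge\ 1-T\cdot T^2\cdot T^{16}/T^{20}=1-1/T .
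\]
Call a chain \emph{exhausted} if all of its vectors have been revealed.

\begin{lemma}\label{lem:agree}
On $\ME$, we have $f=f_t$ on $\MB(\zz t,r)$ in every round $t\le K$ of the ideal run. The same holds in a round $t\in(K,T]$ provided that, for $j=j(t)$, we have $\alpha_t\le\theta+w_j$ and the chain $(j,c_j(\theta))$ is not exhausted before round $t$.
\end{lemma}

The proof is in Appendix \ref{app:agree}.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Condition on the hidden vectors. This fixes the ideal run, and $\theta$ is still uniform. Each round reveals at most $11$ vectors of scale $j$. So at most $11\cdot2^j/m_j$ chains of scale $j$ are exhausted by round $\min\{2^j,T\}$. Each $c\in C_j$ equals $c_j(\theta)$ with probability at most $4w_j$. The probability that, for some $j$, the chain $(j,c_j(\theta))$ is exhausted by that round is thus at most
\[
\sum_{j=1}^J\frac{44\cdot2^jw_j}{m_j}\ \le\ 704\,J^2\sum_{j=1}^J2^jw_j^{5/2}\ =\ O(J^{-2}).
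\]
The probability that $\theta\in[\alpha_T-w_J,\ \alpha_T+4/J^2]$ is also $O(J^{-2})$. Assume that neither event occurs, and that $\ME$ holds.

Let $t^*$ be the first $t\in(K,T]$ with $\alpha_t>\theta+w_{j(t)}$, and let $t^*=T$ if there is none. By Lemma \ref{lem:agree} and induction, the real and ideal runs receive the same answers before round $t^*$. Hence they play the same point in round $t^*$. There are two cases.

\smallskip\noindent\textbf{Case 1:} $\alpha_{t^*}>\theta+w_{j(t^*)}$. Lemma \ref{lem:gap} and \eqref{eq:params} give
\[
\Gap_f(\zz{t^*})\ge w_{j(t^*)}/2-9/T\ge2\epsilon_{t^*}-9/T\ge\epsilon_{t^*}.
\]

\noindent\textbf{Case 2:} $t^*=T$ and $\theta\ge\alpha_T-w_J$. Then $\theta>\alpha_T+4/J^2$, and Lemma \ref{lem:gap} gives
\[
\Gap_f(\zz T)\ge4\gamma/J^2-9/T\ge\epsilon_T.\qedhere
\]
\end{proof}

\section{Upper bound for optimistic fictitious play}\label{sec:ub}
From now on the norm is arbitrary, and $\MZ$ is any closed convex set with more than one point.

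\begin{assumption}\label{asm:F}
$F$ is monotone, and $\|F(\bz)-F(\bz')\|_*\le L\|\bz-\bz'\|$ for all $\bz,\bz'\in\MZ$, where $L>0$.
\end{assumption}

\begin{assumption}\label{asm:psi}
The regularizer $\psi:\MZ\to\R$ has minimum value $0$, attained at $\uu0$. There is $q\ge2$ such that, for every $\bg$, the function $\ip{\bg}{\cdot}+\psi$ has a minimizer $\bu_\bg$ on $\MZ$, and
\[
\ip{\bg}{\bu}+\psi(\bu)\ \ge\ \ip{\bg}{\bu_\bg}+\psi(\bu_\bg)+\tfrac1q\|\bu-\bu_\bg\|^q\qquad\text{for all }\bu\in\MZ .
\]
\end{assumption}

After subtracting its minimum, every continuous $1$-strongly convex function satisfies Assumption \ref{asm:psi} with $q=2$. This is the setting of mirror-prox. Larger $q$ corresponds to uniform convexity, and covers $\ell_q$ balls with $\psi(\bu)=2^{q-2}\|\bu\|_q^q/q$.

Given weights $0<\beta_1\le\beta_2\le\cdots$, \emph{optimistic fictitious play} performs the following updates for $t=1,2,\ldots$:
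\begin{equation}\label{eq:ofp}
\zz t=\frac1t\Big(\sum_{s=1}^{t-1}\uu s+\uu{t-1}\Big),\qquad
\uu t=\argmin_{\bu\in\MZ}\Big\{t\ip{F(\zz t)}{\bu}+\beta_t\psi(\bu)\Big\}.
\end{equation}
The operator is evaluated only at the points $\zz t$, all of which lie in $\MZ$.

\begin{theorem}\label{thm:ub}
Suppose Assumptions \ref{asm:F} and \ref{asm:psi} hold. For all $T\ge2$, the iterates of \eqref{eq:ofp} satisfy the following bounds.
\begin{enumerate}
\item If $q=2$, $\psi\le\Theta$ on $\MZ$, and $\beta_t=2L$, then
\[
\Res_F(\zz T)\le\frac{16L\Theta}{T}.
\]
\item If $q>2$, $\psi\le\Theta$ on $\MZ$, and $\beta_t=qL(t/\Theta)^{1-2/q}$, then
\[
\Res_F(\zz T)\le10\,qL\Big(\frac\Theta T\Big)^{2/q}.
\]
\item Suppose that $q=2$, $\MZ$ is the whole space, $\psi(\bu)\le\frac\kappa2\|\bu-\uu0\|^2$, and $\beta_t=2L$. If $F(\bz^*)=\mathbf0$ and $\|\bz^*-\uu0\|\le D$ for some $D>0$, then
\[
\|F(\zz T)\|_*\le\frac{(4\kappa+1)LD}{T}.
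\]
\end{enumerate}
\end{theorem}

As a bound in terms of $L$, $\Theta$ and $T$, item 1 is optimal up to its constant, already for Euclidean bilinear problems and arbitrary outputs \citep{Nem04,OX21}. Item 3 applies in $\ell_p$ for $1<p\le2$, with $\psi(\bu)=\|\bu-\uu0\|_p^2/(2p-2)$ and $\kappa=1/(p-1)$. The algorithm does not need to know $D$.

To state the consequence for games, let player $i$ choose $\bz_i$ in the simplex on $d_i$ actions. Let its loss $\ell_i(\bz)$ be convex and differentiable in $\bz_i$. Put $F=(\nabla_{\bz_i}\ell_i)_i$ and $\|\bz\|^2=\sum_i\|\bz_i\|_1^2$.

\begin{corollary}\label{cor:games}
Suppose $F$ satisfies Assumption \ref{asm:F}. Let each player start from the uniform distribution $\uu0_i$, play $\zz t_i$ as in \eqref{eq:ofp}, and set
\[
\uu t_i\ \propto\ \exp\Big(-\frac{t}{2L}\nabla_{\bz_i}\ell_i(\zz t)\Big)
\]
coordinatewise. Then for all $T\ge2$,
\[
\sum_i\Big(\ell_i(\zz T)-\min_{\bz_i}\ell_i(\bz_i,\zz T_{-i})\Big)\ \le\ \frac{16L\sum_i\log d_i}{T}.
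\]
\end{corollary}
\begin{proof}
Let $\psi(\bu)$ be the sum of the relative entropies of the $\bu_i$ with respect to the uniform distributions. It is $1$-strongly convex by Pinsker's inequality, and it is at most $\Theta=\sum_i\log d_i$. The left-hand side is at most $\Res_F(\zz T)$ by convexity.
\end{proof}

Each player uses only its own gradient. The same proof applies to games over density matrices, with the trace norm and the von Neumann entropy.

\medskip\noindent\textbf{Remark.}
A standard safeguard, like that of \citet{CZ23}, makes these dynamics no-regret. The residual is a sum of nonnegative terms, one for each player, and each player can compute its own term. Let a player switch to multiplicative weights after the first round $t\ge2$ in which its term exceeds $16L\Theta/t$. This never happens in self-play. Against arbitrary gradients bounded by $G$ in $\ell_\infty$, the player's regret is $O(L\Theta\log T+G\sqrt{T\log d_i})$.

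\subsection{Implicit fictitious play}
For any sequence $\uu1,\uu2,\ldots$ in $\MZ$, define
\[
\ub t=\frac1t\sum_{s=1}^t\uu s,\qquad
S_t(\bu)=t\,\ip{F(\ub t)}{\ub t-\bu}-\beta_t\psi(\bu).
\]
For bilinear games, $S_t(\bu)$ is the sum of the players' regrets against $\bu$, minus a regularization term. For nonlinear $F$ it is not a regret. It nevertheless satisfies the following inequality, which drives the analysis.

\begin{lemma}\label{lem:mono}
If $F$ is monotone, then $S_{t+1}(\uu{t+1})\le S_t(\uu{t+1})$ for all $t\ge1$.
\end{lemma}
\begin{proof}
The points $\ub t$, $\ub{t+1}$ and $\uu{t+1}$ are collinear:
\[
(t+1)\big(\ub{t+1}-\uu{t+1}\big)=t\big(\ub t-\uu{t+1}\big)=t(t+1)\big(\ub t-\ub{t+1}\big).
\]
Hence
\begin{align*}
S_t(\uu{t+1})-S_{t+1}(\uu{t+1})
&=t(t+1)\ip{F(\ub t)-F(\ub{t+1})}{\ub t-\ub{t+1}}\\
&\qquad+(\beta_{t+1}-\beta_t)\,\psi(\uu{t+1}),
\end{align*}
and both terms are nonnegative.
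\end{proof}

To see how this is used, suppose that $\uu t$ could be chosen as the regularized best response to $F(\ub t)$, an implicit equation since $\ub t$ depends on $\uu t$. Then $\uu t$ would maximize $S_t$, and Lemma \ref{lem:mono} would give
\[
\max S_T\le\max S_{T-1}\le\cdots\le\max S_1=-\beta_1\psi(\uu1)\le0 .
\]
This says that $\Res_F(\ub T)\le\beta_T\Theta/T$.

Algorithm \eqref{eq:ofp} replaces $\ub t$ by the prediction $\zz t$. Writing $\Delta_t=\|\uu t-\uu{t-1}\|$, we have
\begin{equation}\label{eq:pred}
t\big(\ub t-\zz t\big)=\uu t-\uu{t-1},\qquad t\,\|F(\ub t)-F(\zz t)\|_*\le L\Delta_t .
\end{equation}
The prediction error is small enough to cancel the factor $t$ in $S_t$, and the convexity of $\psi$ pays for what remains.

\subsection{Proof of Theorem \ref{thm:ub}}
Define
\[
\Pi_t=S_t(\uu t)+\frac L2\Delta_t^2,\qquad
\xi_t=\sup_{\Delta\ge0}\Big(L\Delta^2-\frac{\beta_t}q\Delta^q\Big).
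\]

\begin{lemma}\label{lem:pot}
For all $t\ge1$ and $\bu\in\MZ$,
\begin{equation}\label{eq:near}
S_t(\bu)\le S_t(\uu t)+L\Delta_t\|\bu-\uu t\|-\frac{\beta_t}q\|\bu-\uu t\|^q .
\end{equation}
Moreover, $\Pi_T\le2\sum_{t=1}^T\xi_t$ for all $T\ge1$.
\end{lemma}
\begin{proof}
Assumption \ref{asm:psi} with $\bg=tF(\zz t)/\beta_t$ gives
\begin{equation}\label{eq:opt}
t\ip{F(\zz t)}{\uu t-\bu}+\beta_t\big(\psi(\uu t)-\psi(\bu)\big)\le-\frac{\beta_t}q\|\bu-\uu t\|^q .
\end{equation}
The difference $S_t(\bu)-S_t(\uu t)$ is the left-hand side of \eqref{eq:opt} with $F(\ub t)$ in place of $F(\zz t)$. So \eqref{eq:near} follows from \eqref{eq:pred}.

Apply Lemma \ref{lem:mono}, then \eqref{eq:near} with $\bu=\uu{t+1}$, and then $2\Delta_t\Delta_{t+1}\le\Delta_t^2+\Delta_{t+1}^2$. We obtain
\[
\Pi_{t+1}\le\Pi_t+L\Delta_{t+1}^2-\frac{\beta_t}q\Delta_{t+1}^q\le\Pi_t+\xi_t .
\]
For the first round, $\ub1=\uu1$, and Assumption \ref{asm:psi} with $\bg=\mathbf0$ gives $\psi(\uu1)\ge\Delta_1^q/q$. Thus $\Pi_1=\frac L2\Delta_1^2-\beta_1\psi(\uu1)\le\xi_1$. Summing and using $\xi_t\ge0$ completes the proof.
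\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ub}]
For items 1 and 2, let $R$ be the diameter of $\MZ$. Assumption \ref{asm:psi} with $\bg=\mathbf0$ gives $R\le2(q\Theta)^{1/q}$. Fix $\bu\in\MZ$. By \eqref{eq:pred},
\begin{align*}
T\ip{F(\zz T)}{\zz T-\bu}
&=T\ip{F(\zz T)}{\ub T-\uu T}+T\ip{F(\zz T)}{\uu T-\bu}\\
&\qquad+\ip{F(\zz T)}{\uu{T-1}-\uu T}.
\end{align*}
By \eqref{eq:pred}, the first term is at most $S_T(\uu T)+\beta_T\psi(\uu T)+LR\Delta_T$. By \eqref{eq:opt}, the second is at most $\beta_T\Theta-\beta_T\psi(\uu T)$. For the third, the Lipschitz condition and \eqref{eq:opt} in round $T-1$ give
\[
\ip{F(\zz T)}{\uu{T-1}-\uu T}\le\ip{F(\zz{T-1})}{\uu{T-1}-\uu T}+LR\Delta_T\le\beta_T\Theta+LR\Delta_T .
\]
Adding these bounds and using $\Delta_T\le R$, we get
\begin{equation}\label{eq:final}
T\Res_F(\zz T)\le\Pi_T+2\beta_T\Theta+2LR\Delta_T-\frac L2\Delta_T^2\le\Pi_T+2\beta_T\Theta+\frac32LR^2 .
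\end{equation}

\noindent\textbf{Item 1.}
Here $\xi_t=0$, so $\Pi_T\le0$. Since $R^2\le8\Theta$, the right-hand side of \eqref{eq:final} is at most $4L\Theta+12L\Theta$.

\smallskip\noindent\textbf{Item 2.}
The supremum defining $\xi_t$ is attained where $\Delta^{q-2}=2L/\beta_t$. Hence
\[
\xi_t=\Big(1-\frac2q\Big)L\Big(\frac{2L}{\beta_t}\Big)^{2/(q-2)}\le\Big(1-\frac2q\Big)L\Big(\frac\Theta t\Big)^{2/q}.
\]
Let $A=L\Theta^{2/q}T^{1-2/q}$. Comparison with an integral gives $\sum_{t\le T}\xi_t\le A$. Also $\beta_T\Theta=qA$, and $LR^2\le4q^{2/q}L\Theta^{2/q}\le9A$. So the right-hand side of \eqref{eq:final} is at most $(2q+16)A\le10qA$.

\smallskip\noindent\textbf{Item 3.}
Again $\Pi_T\le0$. For every $\bu$, inequality \eqref{eq:near} gives
\[
S_T(\bu)\le-\frac L2\Delta_T^2+L\Delta_T\|\bu-\uu T\|-L\|\bu-\uu T\|^2\le-\frac L4\Delta_T^2 .
\]
Choose a unit vector $\bv$ with $\ip{F(\ub T)}{\bv}=\|F(\ub T)\|_*$, and take $\bu=\bz^*-D\bv$. Then $\psi(\bu)\le2\kappa D^2$, and monotonicity gives $\ip{F(\ub T)}{\ub T-\bz^*}\ge0$. Therefore
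\[
TD\,\|F(\ub T)\|_*\le4\kappa LD^2-\frac L4\Delta_T^2 .
\]
Finally, \eqref{eq:pred} yields
\[
T\|F(\zz T)\|_*\le4\kappa LD-\frac{L\Delta_T^2}{4D}+L\Delta_T\le(4\kappa+1)LD .\qedhere
\]
\end{proof}

\section{Conclusion and Future Work}
On smooth problems, the guarantee of averaged mirror-prox can be achieved by the played iterates, whatever the norm and the constraint set. On Lipschitz problems, no algorithm can do the same for the averaged subgradient method.

We have not shown that the exponent $2/5$ in Theorem \ref{thm:lb} is tight for randomized algorithms. The theorem also concerns guarantees that hold in all rounds simultaneously; it does not lower bound the expected gap in a fixed round at the same rate. Another question is what happens between the two regimes: for which H\"older exponents of the gradient can the last iterate match the averaged iterate?

\appendix
\section{Proof of Lemma \ref{lem:agree}}\label{app:agree}
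Fix a round $t$ as in the lemma and a point $\bz=(\bx,\by)\in\MB(\zz t,r)$. Let $\alpha=\ip{\ba}{\bx}$, so that $|\alpha-\alpha_t|\le r$. Call a hidden vector \emph{fresh} if it was not revealed before round $t$. On $\ME$, every fresh vector has inner product at most $2r\le\delta/4$ in absolute value with $\bz$. In particular, $|\alpha|\le2r$ if $t\le K$.

\paragraph{Step 1: the function $h$.}
If $t>K$, then $f$ and $f_t$ contain the same term $h$. Let $t\le K$. The piece of $h$ indexed by $t$ is at least $-t\delta-\delta/4$. Every piece indexed by $i>t$ is at most $-(t+1)\delta+\delta/4$. Also $-\gamma(1+\alpha)\le-\gamma/2<-(K+1)\delta$. Hence $h(\bx)=\max_{i\le t}(\ip{\bv_i}{\bx}-i\delta)$.

\paragraph{Step 2: the variable $s$ tracks $\alpha$.}
Let $(s,\bl)$ be a saddle point of $\Phi_\bz(0,\cdot,\cdot)$ on $[1/8,2]\times Q$. By \eqref{eq:small}, the derivative with respect to $s$ differs from $(\alpha-s)/T$ by at most $T^{-3}$. It is negative at $s=2$, because $\alpha\le1+r$. Therefore
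\begin{equation}\label{eq:s}
\text{either}\quad|s-\alpha|\le T^{-2},\qquad\text{or}\quad s=\tfrac18\ \text{ and }\ \alpha\le\tfrac18+T^{-2}.
\end{equation}
The vector $\bl$ minimizes $\sum_\omega\lambda_\omega\mu_\omega$ over $Q$, where $\mu_\omega=\ip{\be_\omega}{\by}+\delta P_\omega(s)$. For fresh $\be_\omega$ we have
\begin{equation}\label{eq:mu}
|\mu_\omega-\delta P_\omega(s)|\le\delta/4 .
\end{equation}

\paragraph{Step 3: $\bl$ uses only revealed vectors.}
Suppose that $\lambda_\omega>0$ for some $\omega=(j,c,i)$ whose vector is still hidden after round $t$. Decreasing $\lambda_\omega$ keeps $\bl$ in $Q$, so $\mu_\omega\le0$. By \eqref{eq:mu}, $P_\omega(s)\le1/4<i$, which forces $|s-c|<4w_j$.

Since $c\ge1/4$, it follows that $s>1/8$. Then \eqref{eq:s} gives
\[
|\alpha_t-c|\le4w_j+T^{-2}+r\le5w_j .
\]
In particular $\alpha_t>r$, so $t>K$. Thus round $t$ revealed a fresh vector $\be_{\omega'}$ with $\omega'=(j,c,i')$ and $i'<i$. We have $P_{\omega'}(s)\le P_\omega(s)-1$, so \eqref{eq:mu} gives $\mu_{\omega'}\le\mu_\omega-\delta/2$. Moving the weight $\lambda_\omega$ to $\omega'$ keeps $\bl$ in $Q$ and strictly lowers the objective. This is a contradiction.

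Hence $(s,\bl)$ remains a saddle point when the weights of all vectors that are still hidden are fixed to zero. If $t\le K$, we have moreover $\bl=\mathbf0$ and, by \eqref{eq:s}, $s=1/8$; in that case $\Phi_\bz(0,s,\bl)=-\frac1{128T}$. Together with Step 1, this shows in both cases that
\begin{equation}\label{eq:ft}
f_t(\bz)=h(\bx)+\Phi_\bz(0,s,\bl).
\end{equation}

\paragraph{Step 4: the penalty is inactive.}
We claim that $\alpha-\theta\le\ip{\bb}{\bl}$. This is clear if $\alpha\le\theta$, so suppose $\alpha>\theta$. Then $t>K$. Let $j=j(t)$ and $c=c_j(\theta)$. By hypothesis and the definition of $c_j(\theta)$,
\[
\theta<\alpha\le\theta+w_j+r,\qquad\theta-w_j<c\le\theta .
\]
So \eqref{eq:s} gives $|s-c|\le3w_j$.

The chain $(j,c)$ is not exhausted before round $t$, so it contains a fresh vector $\be_\omega$. For this vector, $P_\omega(s)\le m_j-T\le-1$, and hence $\mu_\omega<0$ by \eqref{eq:mu}. Since $\bl$ is optimal, $\lambda_\omega$ cannot be increased within $Q$. Thus either the chain $(j,c)$ or the scale $j$ is full. By \eqref{eq:full},
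\[
\ip{\bb}{\bl}\ge2w_j\ge\alpha-\theta,
\]
as claimed.

At $\bl$, the coefficient of $\pi$ in $\Phi_\bz$ is therefore nonpositive. So $(0,s)$ maximizes $\Phi_\bz(\cdot,\cdot,\bl)$, while $\bl$ minimizes $\Phi_\bz(0,s,\cdot)$. Hence $((0,s),\bl)$ is a saddle point of the game in \eqref{eq:f}, and \eqref{eq:ft} gives $f(\bz)=f_t(\bz)$. \qed

\end{document}
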